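# CONJUGATE-GRADIENT-TYPE METHODS FOR GENERIC UNSYMMETRIC MATRICES: A FABER–MANTEUFFEL THEOREM WITHOUT KRYLOV SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saunders, Simon, and Yip avoided the Faber–Manteuffel theorem by using the transpose and giving up Krylov subspaces. We determine how far this idea can be taken for generic data. Consider any computation that multiplies vectors by $A$ and $A^*$, forms linear combinations with arbitrary scalars, and produces $k$ independent vectors at a cost of $\omega$ such operations per vector. Suppose the vectors are orthogonal in an inner product given by a polynomial in $A$ and $A^*$ of cost at most $\omega$. We prove that, for almost all matrices and starting vectors, the first $\delta(\omega)k$ vectors lie in block Krylov subspaces of a single matrix $H$, with block size $O(\omega)$. This matrix is a polynomial in $A$ and $A^*$, is self-adjoint or skew-adjoint in the inner product, and needs no more matrix products than one step of the computation. For methods that minimize the residual over nested subspaces, $H=GA^*A$ with $G^*=\pm G$. With one product by $A$ and one by $A^*$ per step, $H=A^*A$. If the search spaces are prescribed by fixed polynomials, the conclusion holds for all steps and all matrices.

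**Key words.** conjugate gradients, unsymmetric linear systems, short recurrences, normal equations, free algebras

**AMS subject classifications.** 65F10, 16S10

## 1. Introduction.

For a symmetric positive-definite system, the method of conjugate gradients minimizes a norm of the error over a growing subspace, and it does so with a fixed amount of work per step. Golub asked whether the same is possible for unsymmetric matrices. Faber and Manteuffel [10] showed that in general it is not, if the subspaces are the Krylov subspaces of $A$ and the recurrence has the usual form (see [13] for a survey).

Saunders, Simon, and Yip [17] saw that the choice of subspace is an essential part of this negative answer. Their method USYMQR multiplies by both $A$ and $A^*$, searches a different sequence of subspaces, and minimizes the residual by three-term recurrences. This reopens Golub's question on a much larger scale. There are $2^j$ words of length $j$ in $A$ and $A^*$, and a method may combine them in any way, choosing its subspaces as it proceeds. Which of these choices admit a conjugate-gradient-type method?

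Here we answer this question for generic data and polynomial inner products. An observation of Parlett, reported in [17, § 4], identifies the subspaces of USYMQR as block Krylov subspaces of $A^*A$. We show that such an identification is forced. If any method produces $k$ orthogonal directions with constant work per step, then a fixed initial fraction of them lie in the subspaces of a block Lanczos process for one fixed operator. If the method minimizes the residual, that operator is the matrix of the normal equations with a polynomial preconditioner. We make no assumption about the form of the recurrence, the number of stored vectors, or the way the scalars are found.

The proof has two parts. Orthogonality of $j$ vectors imposes about $j^2/2$ conditions, while the method has only $O(j)$ scalars at its disposal. For generic data, nearly all the conditions must therefore follow from the others by polynomial identities. We then show that, when the variables do not commute, so many identities can only come from the powers of a single element.

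The class of methods is defined in § 2, and the two parts of the argument occupy §§ 3 and 4. The main result, Theorem 3, is proved in § 5 and applied to linear systems in § 6. We discuss its relation to other work in § 7.

## 2. Recurrences with constant work per step.

We work over the reals in exact arithmetic, and $*$ denotes the transpose. The *data* are starting vectors $z_1,\dots,z_q\in\mathbb R^n$ and a finite list of $n\times n$ matrices, each designated as general or symmetric. The main case is a single general matrix $A$; longer lists allow for preconditioners. A statement holds for *generic* data if, for each $n$, it holds outside a proper algebraic subset of the space of data.

A *program* begins with $z_1,\dots,z_q$ and executes instructions of two kinds. It may multiply an available vector by one of the matrices or its transpose, or it may form a linear combination of two available vectors. The instructions and their scalars may depend on the data in any way. In particular, inner products are free.

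Let $\mathcal F$ be the algebra of real polynomials in noncommuting letters, with two letters $a,a^*$ for each general matrix and one letter $a=a^*$ for each symmetric matrix. The operation $*$ extends to $\mathcal F$ by reversing products. Let $E=\mathcal F^q$ be the left module of rows of length $q$. The *value* of a row is obtained by substituting the matrices in each entry, applying the $\nu$th entry to $z_\nu$, and summing. A program can be executed formally in $E$, starting from the unit rows $e_1,\dots,e_q$. The vectors it computes are the values of these *formal vectors*.

DEFINITION. Let $\omega\ge q$ be an integer. A *run of length $k$ and cost $\omega$* consists of a program with outputs $v_1,\dots,v_k$ and a nonzero polynomial $\beta=\beta^*$, with matrix $B$, such that

1. for each $j\le k$, the first $\omega j$ instructions suffice to obtain $v_1,\dots,v_j$;
2. multiplication by $\beta$ can be carried out formally in at most $\omega$ instructions;
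3. the $v_j$ are linearly independent, and $v_i^*Bv_j=0$ for $i\ne j$.

Let $f_j\in E$ be the formal vector of $v_j$, and put $V_j=\operatorname{span}(f_1,\dots,f_j)$. Then $\dim V_j=j$. For $f,g\in E$ define the $q\times q$ polynomial matrix
$$\langle f,g\rangle=f^*\beta g+g^*\beta f,$$
and let $\langle V,V\rangle$ be the span of these matrices for $f,g\in V$.

We need an algebraic description of what a program can compute. For a word $w$, let $\partial_w$ be the linear operator that deletes the prefix $w$ from words beginning with $w$ and annihilates all other words. It acts on rows entrywise. If $p_u$ is the coefficient of the word $u$ in $p\in\mathcal F$, then
$$\partial_w(pf)=(\partial_wp)f+\sum_{w=uv,\ v\ne1}p_u\,\partial_vf. \tag{2.1}$$
Call a finite-dimensional subspace $S\subset E$ *closed* if it contains the constant rows and contains $\partial_\xi S$ and $\xi\partial_\xi S$ for every letter $\xi$. If $f\in S$ and $w$ ends in $\xi$, the sum in (2.1) belongs to $\partial_\xi S$.

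The formal vectors of a program span a closed subspace $S$, and $\dim\partial_\xi S$ is at most the number of products with $\xi$. Conversely, every closed $S$ has a basis $s_1,\dots,s_\sigma$ with
$$s_i=e_i\quad(i\le q),\qquad s_i=\xi_it_i,\quad t_i\in\operatorname{span}(s_1,\dots,s_{i-1})\quad(i>q). \tag{2.2}$$
To extend a partial basis, take $f\in S$ of least degree outside its span. All $\partial_\xi f$ lie in the span, and some $\xi\partial_\xi f$ does not. The $t_i$ with $\xi_i=\xi$ form a basis of $\partial_\xi S$. Thus $S$ can be generated with exactly $\dim\partial_\xi S$ products by $\xi$.

## 3. Orthogonality for generic data.

All exceptional sets in this section are semialgebraic. We use the following standard consequence of their dimension theory [4]. The union of a semialgebraic family with $p$ parameters, whose members have codimension greater than $p$, lies in a proper algebraic subset.

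LEMMA 1. *Let $S$ be closed, of dimension $\sigma\le n$. The data for which some nonzero element of $S$ has value zero form a set of codimension at least $n-\sigma+1$.*

*Proof.* Use the basis (2.2), and denote values by hats. Let $\Omega_i$ be the set on which $\hat s_1,\dots,\hat s_{i-1}$ are independent and $\hat s_i$ lies in their span $W$. The sets $\Omega_i$ cover the set in question. At a point of $\Omega_i$, let $u\perp W$. We change the data, linearly in $u$, so that $\hat s_i$ increases by $u$ and the earlier values stay fixed.

If $i\le q$, add $u$ to $z_i$. Otherwise put $\xi=\xi_i$. The vectors $\hat t_l$ with $l\le i$ and $\xi_l=\xi$ are independent, so there is a $y$ with $y^*\hat t_i=1$ that is orthogonal to the others. Add $uy^*$ to the matrix of $\xi$, or add $uy^*+yu^*$ if that matrix is symmetric. Since all the arguments $\hat t_l$, $l\le i$, lie in $W$, this has the required effect.

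The component of $\hat s_i$ orthogonal to $W$ is therefore locally a submersion into $\mathbb R^{n-i+1}$. Hence $\Omega_i$ has codimension $n-i+1$. □

THEOREM 1. *For generic data, every run of length $k$ and cost $\omega$ satisfies*
$$\dim\langle V_j,V_j\rangle\le5\omega j\qquad\text{whenever } j\le k \text{ and } 12\omega j<n. \tag{3.1}$$

*Proof.* For given $n$ there are finitely many choices of $\omega$, $j$, and the pattern of instructions that produces $v_1,\dots,v_j$ and $\beta$. Fix one. The scalars form a vector $\theta\in\mathbb R^p$ with $p\le2\omega j+2\omega\le4\omega j$. The $f_i$ and $\beta$ depend polynomially on $\theta$.

Select any $p+1$ pairs $i<l\le j$, and let $F_0,\dots,F_p$ be the corresponding matrices $\langle f_i,f_l\rangle$. We show that they are linearly dependent whenever $\theta$ gives a run on generic data. Allowing for the pairs $i=l$, this gives $\dim\langle V_j,V_j\rangle\le p+j$, and hence (3.1).

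Stack the starting vectors into $z\in\mathbb R^{qn}$, and let $\hat F_m$ be the symmetric block matrix obtained from $F_m$ by substitution. Orthogonality says that $z^*\hat F_mz=0$. The gradients of these functions with respect to $z$ are $2\hat F_mz$. For fixed $\theta$, the common zeros at which the gradients are independent form a manifold of codimension $p+1$. Generic data avoid the union of these manifolds over $\theta$. Consequently $\hat Fz=0$ for some $F=\sum\gamma_mF_m$ with $\gamma\neq0$.

It remains to exclude $F\ne0$. We claim that the rows of $F$ lie in a closed subspace of dimension at most $4\omega j$ that depends only on $(\theta,\gamma)$. Begin with the space spanned by the program, with basis (2.2) and dimension $\sigma\le q+\omega j$. Adjoin all $\beta f_l$, using at most $\omega j$ products. Now $F=\sum_{i\le\sigma}s_i^*y_i$ with all $y_i$ in the enlarged space. Since
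$$s_\sigma^*y_\sigma=t_\sigma^*(\xi_\sigma^*y_\sigma),$$
one more product reduces this to a sum over $i<\sigma$. (This is the familiar transposition of a linear program.) After at most $\omega j$ such products only $i\le q$ remains, and the $y_i$ are then the rows of $F$. This proves the claim.

By Lemma 1, for each $(\theta,\gamma)$ with $F\neq0$, the data with $\hat Fz=0$ have codimension at least $n-4\omega j+1>2p+1$. There are $2p+1$ parameters, so generic data avoid all these sets. □

## 4. Subspaces with few independent elements.

Elements $g_1,\dots,g_r\in E$ are *left independent* if $\sum p_ig_i=0$ with $p_i\in\mathcal F$ implies that all $p_i=0$. We show that (3.1) limits the number of left independent elements, and that such a limit forces Krylov structure.

Order words by length and then lexicographically. Leading words multiply, so $\mathcal F$ has no zero divisors. A polynomial is *monic* if its leading coefficient is one. We use four published facts.

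- **(F1)** Submodules of free left $\mathcal F$-modules are free, with well-defined rank [6, Chap. 2].
- **(F2)** The centralizer of a nonconstant element of $\mathcal F$ is $\mathbb R[h]$ for some $h\in\mathcal F$ (Bergman [3]).
- **(F3)** Two elements of $\mathcal F$ that do not commute are free generators of the subalgebra they generate [6, § 6.7].
- **(F4)** If $p$ is a nonzero complex polynomial in noncommuting letters and $\deg p<2N$, then $\det p(X)$ does not vanish identically on tuples $X$ of complex $N\times N$ matrices. Indeed, these matrices satisfy no identity of degree below $2N$, and generic matrices generate a division algebra by Amitsur's theorem [16, §§ 1.4, 3.2].

Call a nonconstant $h$ *primitive* if it has no constant term and its centralizer is $\mathbb R[h]$. The element $h$ in (F2) can be taken primitive. Two primitive elements are either proportional or, by (F3), free generators.

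The first lemma is a quantitative version of a theorem of Lewin [12].

LEMMA 2. *Let $S$ be closed, and let $g_1,\dots,g_r\in S$ be left independent. They extend to a finite left independent family that generates a submodule $L'$ of codimension at most $\dim S$ in $E$.*

*Proof.* Put $L=\sum\mathcal Fg_i$. For each letter $\xi$ choose a complement
$$S=(\partial_\xi S+L\cap S)\oplus C_\xi .$$
Adjoin the elements $\xi c$, where $\xi$ runs through the letters and $c$ through a basis of $C_\xi$. Then $\xi S\subset S+L'$ for every $\xi$. Thus $S+L'$ is a submodule containing the constants, and so it equals $E$.

Suppose that $f=\sum p_{\xi,c}\,\xi c\in L$, with coefficients not all zero. Choose a longest word $w$ occurring in any of the polynomials $p_{\xi,c}\xi$, and let $\eta$ be its last letter. By (2.1), $\partial_wf$ is congruent modulo $\partial_\eta S$ to a nonzero element of $C_\eta$. But (2.1) also gives $\partial_wL\subset L+\partial_\eta S$. That element of $C_\eta$ therefore lies in $\partial_\eta S+L\cap S$, a contradiction. □

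Since $L'/L$ is free, the lemma has the following consequence for a real subspace $V\subset E$:
$$\text{if each } v\in V \text{ has } pv\in L \text{ for some } p\ne0,\quad\text{then}\quad\dim V/(V\cap L)\le\dim S. \tag{4.1}$$

LEMMA 3. *Let $S$ be closed and $V\subset E$ finite-dimensional. If $V\cap S$ contains $r$ left independent elements, then*
$$\dim\langle V,V\rangle\ge\tfrac12\lfloor r/2\rfloor(\dim V-\dim S).$$

*Proof.* Extend these elements $g_1,\dots,g_r$ as in Lemma 2, and put $U=V\cap L'$. Then $\dim U\ge\dim V-\dim S$, and each $u\in U$ has unique coordinates $u=\sum u_lg_l$.

Take two disjoint subsets of $\{1,\dots,r\}$ of size $\lfloor r/2\rfloor$. No nonzero element is supported on both. So for one of them, say $I$, the map that deletes the coordinates in $I$ has rank at least $\frac12\dim U$ on $U$. For any $u^{(i)}\in U$, $i\in I$, write
$$\sum_{i\in I}\langle g_i,u^{(i)}\rangle=\sum_{i,l}g_i^*M_{il}\,g_l .$$
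The coefficients $M_{il}\in\mathcal F$ are unique, by left independence and its image under $*$. For $i\in I$ and $l\notin I$ we have $M_{il}=\beta u^{(i)}_l$. These sums therefore span a space of dimension at least $\frac12|I|\dim U$. □

The next lemma is the source of commutativity. Its first step is close to Bergman's finiteness theorem for similarity classes in a free algebra (see [6]), but we give a direct argument.

LEMMA 4. *Let $f,g\in\mathcal F$. If $f-\lambda$ and $g-\mu$ are left dependent for all real $\lambda,\mu$, then $fg=gf$.*

*Proof.* We may assume that $f$ and $g$ are nonconstant and monic. The map
$$(p,p')\mapsto p(g-\mu)-p'(f-\lambda)$$
on $\mathcal F^2$ has nonzero kernel and nonzero image. By (F1), the kernel is a direct summand of rank one. It has a unique generator $(p_{\lambda\mu},p'_{\lambda\mu})$ with monic entries. Since it is a summand, there are $u,u'\in\mathcal F$ with
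$$p_{\lambda\mu}u+p'_{\lambda\mu}u'=1. \tag{4.2}$$

We first show that, for fixed $\lambda$, the polynomial $p_{\lambda\mu}$ is the same for all but finitely many $\mu$. Let $D$ be the least integer such that $\deg p_{\lambda\mu}\le D$ for infinitely many $\mu$. It exists because $\mathbb R$ is uncountable. The linear equations for a kernel element with $\deg p\le D$ then have a nonzero solution over $\mathbb R(\mu)$. Scale its first entry to the form
$$P(\mu)=P_0+\mu P_1+\dots+\mu^eP_e,\qquad P_e\ne0,$$
with $P(\mu)\ne0$ for every complex $\mu$. By the minimality of $D$, $P(\mu)$ is a scalar multiple of $p_{\lambda\mu}$ for all but finitely many real $\mu$.

Substitute independent complex $N\times N$ matrices $X$ for the letters, where $2N>\max(D,\deg f)$. If $f(X)-\lambda$ is nonsingular, then so is $p_{\lambda\mu}(X)$. Otherwise a left null vector would also annihilate $p'_{\lambda\mu}(X)$, contrary to (4.2). By the Nullstellensatz, every irreducible factor of $\det p_{\lambda\mu}(X)$ divides the nonzero polynomial $\det(f(X)-\lambda)$.

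Up to scalars, only finitely many polynomials of degree at most $ND$ have this property. Hence $\det P(\mu)(X)$ is a multiple of one polynomial $\Delta(X)$ for infinitely many $\mu$, and so
$$\det P(\mu)(X)=\varphi(\mu)\Delta(X)$$
identically, for some polynomial $\varphi$. By (F4), $\varphi$ has no complex zeros and is therefore constant. The coefficient of $\mu^{Ne}$ on the left is $\det P_e(X)\not\equiv0$. Thus $e=0$, as claimed.

In the same way, for fixed $\mu$, $p'_{\lambda\mu}$ is the same for all but finitely many $\lambda$. Choose $\mu_1\ne\mu_2$ that are not exceptional for any integer $\lambda$. Then choose integers $\lambda_1\ne\lambda_2$ that are not exceptional for $\mu_1$ or $\mu_2$. On this grid $p$ depends only on $\lambda$, and $p'$ only on $\mu$. Their affine interpolants satisfy
$$p(\lambda)(g-\mu)=p'(\mu)(f-\lambda)$$
at the four grid points, and hence identically. The coefficient of $\mu$ shows that $p(\lambda)=t(f-\lambda)$ for some nonzero $t\in\mathcal F$. The coefficient of $\lambda$ then gives $p'(\mu)=t(g-\mu)$. Setting $\lambda=\mu=0$ yields $tfg=tgf$. □

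LEMMA 5. *Let $U\subset\mathcal F^r$ be a real subspace containing the constant rows, with $\dim U>2r$. If any $r+1$ elements of $U$ are left dependent, then $U\subset\mathbb R[h]^r$ for some primitive $h$.*

*Proof.* Let $\ell\in\mathbb R^r$ be a nonzero column. Choose a basis $c_1,\dots,c_r$ of constant rows with $c_1\ell=1$ and $c_i\ell=0$ for $i>1$. For $u,v\in U$, the rows
$$u-\lambda c_1,\quad v-\mu c_1,\quad c_2,\ \dots,\ c_r$$
satisfy a left relation involving at least one of the first two. Multiplying it by $\ell$ and applying Lemma 4 shows that $u\ell$ and $v\ell$ commute. Since $\ell$ is arbitrary, the commutators of the coordinates satisfy
$$[u_i,v_i]=0,\qquad[u_i,v_l]+[u_l,v_i]=0. \tag{4.3}$$
By (F2), the $i$th coordinates of the elements of $U$ lie in $\mathbb R[h_i]$ for some primitive $h_i$. Some coordinate, say the first, ranges over a space of dimension at least three.

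Suppose that $u_l\notin\mathbb R[h_1]$ for some $u\in U$. Then $h_1$ and $h_l$ are free generators. Subtracting a constant row, we may assume that $u$ has no constant term. Let $v\in U$ also have no constant term. In (4.3) with $i=1$, the words in $h_1,h_l$ that begin with $h_1$ give $u_1v_l=v_1u_l$. Since $u_l\ne0$, freeness forces $v_1$ to be a scalar multiple of $u_1$. The first coordinate then ranges over a space of dimension at most two, a contradiction. □

THEOREM 2. *Let $X\subset V\subset E$ be real subspaces, with $X$ contained in a closed subspace of dimension $\sigma$. Suppose that $g_1,\dots,g_r\in X$ are left independent, $r\ge1$, that any $r+1$ elements of $V$ are left dependent, and that $\dim V>(r+1)(\sigma+2)$. (Infinite dimension is allowed.) Then there is a primitive $h$ such that*

(a) *$V'=V\cap\sum\mathcal Fg_i$ has codimension at most $\sigma$ in $V$ and lies in $\sum\mathbb R[h]g_i$;*

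(b) *the left $\mathbb R[h]$-module generated by $X$ has rank $r$.*

*Proof.* The codimension bound follows from (4.1). Lemma 5, applied to the coordinates of $V'$ with respect to the $g_i$, completes (a).

For (b), suppose that $x\in X$ and that $g_1,\dots,g_r,x$ are independent over $\mathbb R[h]$. Some coordinate map, say the first, has rank at least $(\dim V')/r>\sigma$ on $V'$.

Choose $\tau\ne0$ such that $g_1+\tau x,g_2,\dots,g_r$ are left independent. This is possible because, for each bound on the degree of a relation, only finitely many $\tau$ admit one. Apply (a) to this family to obtain $h'$ and $V''$. The space $W=V'\cap V''$ has codimension at most $\sigma$ in $V'$, and $\dim W>r$.

If $h$ and $h'$ were free generators, linearly independent elements of $\sum\mathbb R[h]g_i$ would be independent over $\mathbb R[h']$. This is impossible, because $W$ lies in an $\mathbb R[h']$-module of rank $r$. Hence $\mathbb R[h']=\mathbb R[h]$, and each element of $W$ has two expansions,
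$$\sum R_i(h)g_i=\sum\tilde R_i(h)g_i+\tau\tilde R_1(h)x .$$
It follows that $R_1=\tilde R_1=0$. The first coordinate map thus vanishes on $W$ and has rank at most $\sigma$ on $V'$, a contradiction. □

The last lemma relates $h$ to the inner product.

LEMMA 6. *Let $h$ be primitive and $\beta=\beta^*\ne0$. If the elements $(h^*)^i\beta h^l$, $i,l\ge0$, are linearly dependent, then $\beta h=\pm h^*\beta$.*

*Proof.* Let $M$ be the span of these elements. Multiplying the relation on the right by powers of $h$ shows that $M$ has finite rank as a left $\mathbb R[h^*]$-module. It therefore contains a left independent family $g_1,\dots,g_r$ of largest size. Put $L=\sum\mathcal Fg_i$. Theorem 2(a), with $q=1$, gives $M\cap L\subset\sum\mathbb R[h']g_i$ for some primitive $h'$.

Since $\beta\,\mathbb R[h]\subset M$, every element of $\mathbb R[h]$ is carried into $L$ by a nonzero left factor. By (4.1) there is a nonzero $R(h)=\sum p_ig_i\in L$. Let $p$ be a nonzero $p_i$. For $m\in M$ we have $mR(h)\in M\cap L$, and so $mp\in\mathbb R[h']$.

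In particular, $\beta p$ commutes with $h^*\beta p$. By cancellation it commutes with $h^*$. Both $h^*$ and $h'$ then commute with the nonconstant element $h^*\beta p$, and (F2) gives $\mathbb R[h']=\mathbb R[h^*]$. Write $\beta p=P(h^*)$ and $\beta hp=Q(h^*)$. Then
$$P(h^*)\beta h=Q(h^*)\beta .$$
After cancellation we may take $P$ and $Q$ coprime. Comparing degrees gives $\deg Q=\deg P+1$.

Let commuting variables $s$ and $t$ act on $\mathcal F$ by left multiplication by $h^*$ and right multiplication by $h$, respectively. The irreducible polynomial $\Phi(s,t)=P(s)t-Q(s)$ annihilates $\beta$. Applying $*$ shows that $\Phi(t,s)$ does too. These two polynomials must be proportional. Otherwise their resultant, a nonzero polynomial in $t$ alone, would annihilate $\beta$.

Thus $\deg Q=1$ and $\beta h=(\alpha h^*+\gamma)\beta$ for some scalars $\alpha,\gamma$. The terms of lowest degree give $\gamma=0$, and proportionality gives $\alpha=\pm1$. □

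## 5. The structure of orthogonalization processes.

For a matrix $H$ and a block of vectors $Y$, let $K_m(H,Y)$ be the span of the columns of $H^iY$ for the integers $0\le i\le m$. Let $N_j$ be the number of matrix products that a run uses to obtain $v_1,\dots,v_j$.

THEOREM 3. *For each $\omega$ there is a $\delta>0$ with the following property. For generic data of any order $n$, and any run of cost $\omega$ and length $k\ge1/\delta$, there are a nonconstant $h\in\mathcal F$ without constant term and elements $y_1,\dots,y_s\in E$, $s\le41\omega$, such that:*

(i) *For $j\le\delta k$,*
$$f_j=\sum_{l=1}^sR_{jl}(h)\,y_l,\qquad\deg R_{jl}\le N_j/\deg h, \tag{5.1}$$
*with real polynomials $R_{jl}$. Thus $v_j\in K_{N_j/\deg h}(H,Y)$, where $H$ is the matrix of $h$ and $Y$ holds the values of the $y_l$.*

(ii) *$\beta h=\pm h^*\beta$, and so $BH=\pm H^*B$.*

(iii) *Let $\pi_\xi\ge0$ be integers such that, for every $j\le k$, the run obtains $v_1,\dots,v_j$ with at most $\pi_\xi j+\omega$ products by the letter $\xi$. Then multiplication by $h$ can be carried out with at most $\pi_\xi$ products by each $\xi$.*

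*Proof.* Put
$$\rho=41\omega,\qquad\Lambda=200\omega^2,\qquad\delta=(52\omega^2\Lambda^\rho)^{-1},\qquad j_0=\lfloor\delta k\rfloor.$$
Let $S_j$ be the closed subspace spanned by the formal vectors computed by the time $v_1,\dots,v_j$ are available. Then $\dim S_j\le2\omega j$. Let $r(j)$ be the largest number of left independent elements in $V_j$.

For $j\le\Lambda^\rho j_0$ we have $4\omega j\le k/(13\omega)$. Since $k\le n$, Theorem 1 applies to $V_{4\omega j}$. Lemma 3, with $S=S_j$, gives
$$\lfloor r(j)/2\rfloor\,\omega j\le20\omega^2j,$$
and hence $1\le r(j)\le\rho$. As $r(j)$ is nondecreasing, there is a $j=\Lambda^ij_0$ with $0\le i<\rho$ and $r(j)=r(\Lambda j)$. Call this common value $r$, and put $m=\Lambda j$.

Since $m>(\rho+1)(2\omega j+2)$, Theorem 2 applies with $X=V_j$ and $V=V_m$. It provides a primitive $h$ and a subspace
$$V'\subset V_m\cap\sum_{i=1}^r\mathbb R[h]g_i,\qquad d=\dim V'\ge m-2\omega j, \tag{5.2}$$
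where the $g_i$ are left independent.

To prove (i), note that the $\mathbb R[h]$-module generated by $V_j$ is finitely generated and torsion-free. It is therefore free, and its rank is $s=r$. Choose a basis $y_1,\dots,y_s$ with the least sum of degrees. Then
$$\deg\sum R_l(h)y_l=\max_l\,(\deg R_l\deg h+\deg y_l). \tag{5.3}$$
Otherwise the homogeneous parts of highest degree would satisfy a relation $\sum\gamma_l\bar h^{e_l}\bar y_l=0$ over some set of indices, with nonzero $\gamma_l$. If $e_i$ is the least exponent there, replacing $y_i$ by $\sum\gamma_lh^{e_l-e_i}y_l$ would give a basis with a smaller sum of degrees. Since $\deg f_i\le N_i$ and $j\ge j_0$, (5.3) proves (i).

To prove (ii), suppose that the elements $(h^*)^i\beta h^l$ are linearly independent. By (5.2), the map $u\otimes v\mapsto u^*\beta v$ is then injective on $V'\otimes V'$. Hence
$$\dim\langle V_m,V_m\rangle\ge d(d+1)/2>m^2/8>5\omega m,$$
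contrary to Theorem 1. Lemma 6 now gives (ii).

To prove (iii), we may assume $\pi_\xi\le\omega$. Let $D_\xi$ be the span of all $\partial_wh$ with $w$ ending in $\xi$. The space $\mathbb R+\sum_\xi\xi D_\xi$ is closed in $\mathcal F$ and contains $h$. By (2.2), it suffices to show that $\dim D_\xi\le\pi_\xi$.

Let $T$ be the space of all $t\in\sum\mathbb R[h]g_i$ with $ht\in V'$. Then $\dim T\ge d-r$. We claim that $T\subset S_m$. Let $w$ be the leading word of $h$. By (2.1), the operator $t\mapsto\partial_w(ht)$ on $E$ is a nonzero scalar plus an operator that lowers degree, and it maps $S_m$ into itself. It is thus injective on $E$ and bijective on $S_m$. For $t\in T$ we have $\partial_w(ht)\in S_m$, and the claim follows.

Applying (2.1) again, with any word ending in $\xi$, gives $D_\xi T\subset\partial_\xi S_m$. The elements of $D_\xi$ have degree less than $\deg h$, and the $g_i$ are left independent. So multiplication is injective on $D_\xi\otimes T$, and
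$$\dim D_\xi\le\frac{\dim\partial_\xi S_m}{d-r}\le\frac{\pi_\xi\Lambda+\omega}{\Lambda-43\omega}<\pi_\xi+1 .$$
This completes the proof. □

The degree bound in (5.1) is an essential part of the statement. It places $v_1,\dots,v_j$ in a block Krylov subspace of dimension $O(j)$, however large $n$ is.

In the other direction, suppose that $B$ is positive definite and $BH=\pm H^*B$. The band Lanczos process then orthogonalizes the block Krylov sequence of $s$ vectors with one product by $H$ and $2s$ vector updates per step. Every operator allowed by (ii) therefore gives such a process. Taking $B=I$, $H=A+A^*$, and $s$ independent starting vectors shows that the linear dependence of $s$ on $\omega$ cannot be improved.

In many methods, including those of [10] and [17], the search spaces are prescribed by fixed polynomials, and only the basis depends on the data. The fraction $\delta$ and the exceptional set then disappear from the conclusion.

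COROLLARY. *Fix $\omega$, $\beta$, integers $\pi_\xi$, and subspaces $V_1\subset V_2\subset\cdots$ of $E$ with $\dim V_j=j$. Suppose that for every $k$ there is a set of data of positive measure, of some order $n$, admitting runs with formal spaces $V_1,\dots,V_k$, cost $\omega$, polynomial $\beta$, and product counts as in* (iii). *Then there are a single $h$ satisfying* (ii) *and* (iii)*, and a single family $y_1,\dots,y_s$ with $s\le41\omega$, such that every element of every $V_j$ has an expansion* (5.1). *These expansions hold for all matrices of all orders.*

*Proof.* The preceding proof gives $r(j)\le41\omega$ for all $j$. Hence $r(j)$ is eventually equal to some $r$. Fix $r$ left independent elements of $V=\bigcup V_j$, and apply Theorem 2 with $X=V_j$ for large $j$. The infinite-dimensional space $V'$ does not depend on $j$, and it determines $\mathbb R[h]$.

The $\mathbb R[h]$-module generated by $V$ is finitely generated by part (a) of that theorem, and has rank $r$ by part (b). Choose a basis satisfying (5.3). The proofs of (ii) and (iii) apply unchanged to $V'\cap V_{\Lambda j}$. Finally, (5.1) is an identity in $E$, so any data may be substituted in it. □

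## 6. Solving linear systems.

Consider $Ax=b$, with $z_1=b$ and $x_0=0$. Let $B$ be positive definite and given by a polynomial as in § 2. Suppose that a program obtains iterates $x_1,\dots,x_j$ within $(\omega-1)j$ instructions, for each $j\le k$. Suppose also that
$$x_j \text{ minimizes } \|A^{-1}b-x\|_B \text{ over } x\in\mathcal U_j,\qquad \mathcal U_1\subset\mathcal U_2\subset\cdots, \tag{6.1}$$
and that the error decreases strictly at each step. The subspaces $\mathcal U_j$ are arbitrary. We call this a *conjugate-gradient-type iteration* of length $k$ and cost $\omega$.

The error at step $j$ is $B$-orthogonal to $\mathcal U_j$. The difference $v_j=x_j-x_{j-1}\in\mathcal U_j$ is therefore nonzero and $B$-orthogonal to $\mathcal U_{j-1}$. These differences form a run of cost $\omega$.

THEOREM 4. *Consider a conjugate-gradient-type iteration of cost $\omega$ and length $k\ge1/\delta$ on generic data. Then*
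$$x_j\in K_{N_j/\deg h}(H,Y)\qquad(j\le\delta k),$$
*with $H$ and $Y$ as in Theorem* 3. *If the only matrix in the data is a general matrix $A$, the following hold.*

(a) *If the residual is minimized, that is, $\beta=a^*a$, then $H=GA^*A$, where $G=\pm G^*$ is a polynomial in $A$ and $A^*$.*

(b) *If in addition $j$ steps use at most $j+\omega$ products with each of $A$ and $A^*$, for every $j$, then*
$$x_j\in K_{j+\omega}(A^*A,Y)\qquad(j\le\delta k). \tag{6.2}$$

(c) *Whatever $\beta$ is, the iteration must use more than $\omega$ products with $A^*$.*

*Proof.* The first assertion follows by summing (5.1).

For (a), Theorem 3 gives $a^*ah=\pm h^*a^*a$. Since $h$ has no constant term, all its words end in $a$. Write $h=pa$. Then $ap=\pm p^*a^*$, so all words of $p$ end in $a^*$. Writing $p=ga^*$ and cancelling gives $g=\pm g^*$.

In case (b), $h$ can be applied with two products, so $\deg h\le2$ and $g$ is a constant. Also $N_j\le2j+2\omega$.

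If (c) failed, we could take $\pi_{a^*}=0$, and $h$ would be a polynomial in $a$ alone, of some degree $e\geq1$. The leading words in $\beta h=\pm h^*\beta$ would give $wa^e=(a^*)^ew$, where $w$ is the leading word of $\beta$. The two sides contain the letter $a$ a different number of times. □

Under the hypotheses of the corollary, (6.2) holds for all $j$ and all $A$. The residual of such a method is then never smaller than the least residual over $K_{j+\omega}(A^*A,Y)$. LSQR [15] is the case $Y=A^*b$. USYMQR, with second starting vector $c$, is the case $Y=(c,A^*b)$.

We can also list the operators behind Euclidean orthogonalization processes ($\beta=1$) that use one product with each of $A$ and $A^*$ per step. By (iii), $h$ is a linear combination of $a$, $a^*$, and one of the two words $a^*a$, $aa^*$. By (ii), $h^*=\pm h$. Up to a scalar factor and a shift, $H$ is therefore one of
$$A+A^*,\qquad A-A^*,\qquad(A-\lambda I)^*(A-\lambda I),\qquad(A-\lambda I)(A-\lambda I)^* .$$

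The theorem has content for symmetric systems as well. Let the data consist of a positive-definite $A$ and several preconditioners, all generic, and let $\beta=a$. The relation $ah=\pm h^*a$ gives $h=ga$ with $g^*=\pm g$, as in (a). A conjugate-gradient-type iteration may combine its preconditioners differently at every step. Its first $\delta k$ iterates nevertheless lie in the block Krylov subspaces of $GA$ for one fixed polynomial preconditioner $G$.

## 7. Relation to other work.

The theorem of Faber and Manteuffel [10] fixes the subspaces and the form of the recurrence, and asks which matrices are admissible. Barth and Manteuffel [2] widened the form of the recurrence and kept the Krylov subspaces. Theorem 3 takes the matrix to be generic and asks which subspaces are admissible. It does not contain the theorem of [10], which treats every matrix and arbitrary inner products. To our knowledge, no necessary condition was previously known when the subspaces and the recurrence are both unrestricted.

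The sufficiency of block Krylov structure is classical, and its presence in USYMQR is Parlett's observation. The same structure underlies the later methods TriCG and TriMR [14], and is used in their recent convergence analysis [8]. Theorem 4(b) is a converse to that observation.

Other orthogonalization processes have been built on identities satisfied by the data. Examples are the processes for normal matrices in [9] and [11]. Another is the short recurrence that Bridson and Greif [5] found for two preconditioners whose sum is the coefficient matrix. Such data are not generic. Bridson and Greif also observed that their method has no short recurrence in general, and the last paragraph of § 6 shows that this is not a feature of their particular construction.

Lower bounds on matrix–vector complexity, such as those in [7], count the products that any algorithm needs on a hard instance. They do not restrict the subspaces a method can use on a typical matrix, which is our subject. Finally, (3.1) is a small-product condition of the kind studied for commutative function fields in [1]. Our argument depends on the absence of commutativity, and it rests on the work of Bergman, Cohn, and Lewin cited in § 4.

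## 8. Conclusions.

For generic data and polynomial inner products, giving up the Krylov subspaces of $A$ leads back to block Krylov subspaces of another operator. Over the first $\delta k$ steps of any orthogonalization process of length $k$ with constant work per step,

- a single operator, self-adjoint or skew-adjoint in the inner product, generates the directions from a bounded number of vectors;
- this operator needs no more matrix products than one step of the process;
- if the residual is minimized using only $A$ and $A^*$, the operator has $A^*A$ as a right factor.

When the search spaces are prescribed by fixed polynomials, these statements hold for all steps and all matrices.

The constant $\delta$ in our proof is very small, and we have not tried to optimize it. The vectors $y_l$ may have high degree, so the theorem allows a bounded number of new starting vectors to be introduced during the iteration. We have not treated nonpolynomial inner products, such as the one defined by $\sqrt{A^*A}$ in [17, Theorem 4], or methods based on biorthogonality or quasi-minimization. A method that is to avoid the normal equations with constant work per step must leave the setting considered here, for example by relaxing exact minimization or by exploiting special structure in the matrix.

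## REFERENCES

[1] C. BACHOC, A. COUVREUR, AND G. ZÉMOR, *Towards a function field version of Freiman's theorem*, Algebr. Comb., 1 (2018), pp. 501–521.

[2] T. BARTH AND T. MANTEUFFEL, *Multiple recursion conjugate gradient algorithms. Part I: Sufficient conditions*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 768–796.

[3] G. M. BERGMAN, *Centralizers in free associative algebras*, Trans. Amer. Math. Soc., 137 (1969), pp. 327–344.

[4] J. BOCHNAK, M. COSTE, AND M.-F. ROY, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[5] R. BRIDSON AND C. GREIF, *A multipreconditioned conjugate gradient algorithm*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 1056–1068.

[6] P. M. COHN, *Free Ideal Rings and Localization in General Rings*, Cambridge University Press, Cambridge, 2006.

[7] M. DEREZIŃSKI, E. N. EPPERLY, AND R. A. MEYER, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

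[8] K. DU AND J.-J. FAN, *Convergence analysis of TriCG and TriMR for symmetric quasi-definite linear systems*, arXiv:2611.04189, 2026.

[9] L. ELSNER AND KH. D. IKRAMOV, *On a condensed form for normal matrices under finite sequences of elementary unitary similarities*, Linear Algebra Appl., 254 (1997), pp. 79–98.

[10] V. FABER AND T. MANTEUFFEL, *Necessary and sufficient conditions for the existence of a conjugate gradient method*, SIAM J. Numer. Anal., 21 (1984), pp. 352–362.

[11] M. HUHTANEN, *A Hermitian Lanczos method for normal matrices*, SIAM J. Matrix Anal. Appl., 23 (2002), pp. 1092–1108.

[12] J. LEWIN, *Free modules over free algebras and free group algebras: The Schreier technique*, Trans. Amer. Math. Soc., 145 (1969), pp. 455–465.

[13] J. LIESEN AND Z. STRAKOŠ, *On optimal short recurrences for generating orthogonal Krylov subspace bases*, SIAM Rev., 50 (2008), pp. 485–503.

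[14] A. MONTOISON AND D. ORBAN, *TriCG and TriMR: Two iterative methods for symmetric quasi-definite systems*, SIAM J. Sci. Comput., 43 (2021), pp. A2502–A2525.

[15] C. C. PAIGE AND M. A. SAUNDERS, *LSQR: An algorithm for sparse linear equations and sparse least squares*, ACM Trans. Math. Software, 8 (1982), pp. 43–71.

[16] L. H. ROWEN, *Polynomial Identities in Ring Theory*, Academic Press, New York, 1980.

[17] M. A. SAUNDERS, H. D. SIMON, AND E. L. YIP, *Two conjugate-gradient-type methods for unsymmetric linear equations*, SIAM J. Numer. Anal., 25 (1988), pp. 927–940.
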